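\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.8cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cont}{\mathfrak c}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\mathbin\triangle}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\nonN}{\operatorname{non}(\mathcal N)}

\title[Learners That Fail at Every Non-Atomic Measure]
{Consistent Learners That Fail at Every Non-Atomic Measure and the Continuum Hypothesis}
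\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 03E50; Secondary 03E15, 03E17, 28A05}
\keywords{PAC learning, VC dimension, Continuum Hypothesis, perfect sets, free sets}

\begin{document}

\begin{abstract}
A consistent learning rule for a class of Borel sets of Vapnik--Chervonenkis
(VC) dimension one need not be probably approximately correct (PAC). The
classical example uses the Continuum Hypothesis (CH) and fails at every
non-atomic measure. Campos, Fernandes, and Rodrigues recently gave an example
in ZFC, which fails at a measure adapted to the class. We prove that the
existence of an example failing at every non-atomic measure is equivalent to
CH. If CH is false, every Borel class of VC dimension one is consistently PAC
learnable on some Cantor set. We also settle the question in every dimension
$d\geq2$. Failure at every non-atomic measure is then possible with positive
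inner probability exactly when $2^{\aleph_0}\leq\aleph_d$, and on all samples
from a set of outer measure one exactly when $\nonN\leq\aleph_d$. The method
also gives a structure theorem in ZFC: on a suitable Cantor set, the members
of any VC class of Borel sets agree, up to countable sets, with unions of a
bounded number of intervals.
\end{abstract}

\maketitle

\section{Introduction}

For a well-behaved concept class of finite Vapnik--Chervonenkis (VC)
dimension, every consistent learning rule is probably approximately correct
(PAC) \cite{BEHW}. Some regularity of the class as a whole is needed here.
Under the Continuum Hypothesis (CH), the interval $[0,1]$ has a well-order
whose proper initial segments are countable. The initial segments form a class
of Borel sets of VC dimension one, and a consistent rule may answer every
sample of the target $[0,1]$ with a countable set \cite{DurstDudley,BEHW}.
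Pestov \cite{Pestov2011} asked for a counterexample without additional axioms.
Campos, Fernandes, and Rodrigues \cite{CFR} found one, using a chain of Borel
null sets and a measure adapted to the union of the chain.

The two examples differ in strength. The rule of \cite{CFR} is shown to fail
at one measure, whereas the classical rule fails at \emph{every} non-atomic
measure. Can this, too, be achieved in ZFC? One might try to insert further
chains into the gaps of the first, with a new target for each measure, until
all measures have been treated. We show that no construction can succeed
without CH.

\begin{theorem}\label{thm:one}
The following are equivalent.
\begin{enumerate}
\item The Continuum Hypothesis.
\item Some class of Borel subsets of $[0,1]$ of VC dimension one has a
consistent learning rule that fails in outer probability at every non-atomic
Borel probability measure.
\end{enumerate}
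\end{theorem}

More precisely, if CH is false, then for every such class there is a Cantor
set on which all consistent rules obey the usual distribution-free PAC bound.

Failure \emph{in outer probability} at $\mu$ means that the PAC condition of
\cite{CFR} is violated at $\mu$. Both known examples do more. The rule of
\cite{CFR} fails \emph{on a thick set}, that is, on all samples from one set of
outer measure one. The classical rule also fails \emph{in inner probability},
that is, on measurable sets of samples whose probabilities do not tend to
zero. (See Definition~\ref{def:fail}.) Theorem~\ref{thm:one} holds for each of
the three notions. In higher dimensions they separate. Write
$\cont=2^{\aleph_0}$, and let $\nonN$ be the least size of a set of reals that
is not Lebesgue null.

\begin{theorem}\label{thm:higher}
Let $d\geq2$. There exist a class of Borel subsets of $[0,1]$ of VC dimension
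at most $d$ and a consistent learning rule that fails, at every non-atomic
Borel probability measure,
\begin{enumerate}
\item in inner probability, if and only if $\cont\leq\aleph_d$;
\item on a thick set, if and only if $\nonN\leq\aleph_d$;
\item in outer probability, with no hypothesis beyond ZFC.
\end{enumerate}
\end{theorem}

Thus the least dimension that permits measurable failure at all non-atomic
measures is the integer $d$ with $\cont=\aleph_d$. If $\cont>\aleph_\omega$,
no finite dimension permits it.

The main step is to find a Cantor set on which all concepts are simple up to
countable errors. The class is an arbitrary family of Borel sets, and no
parametrization of it is assumed. Combined with a partition theorem of Blass,
this step gives the following result.

\begin{theorem}\label{thm:intervals}
For every $d\geq1$ there is $k\in\mathbb N$ with the following property. If
$\cC$ is a class of Borel subsets of $[0,1]$ of VC dimension at most $d$, then
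every uncountable Borel set contains a Cantor set on which each member of
$\cC$ agrees, except at countably many points, with a union of at most $k$
intervals.
\end{theorem}

The closest earlier results concern families of countable sets. By work of
Bays, Ben-Neria, Kaplan, and Simon \cite{BBKS} and of Ben-Neria, Kaplan, and
Peterzil \cite[Theorem~1.5]{BKP}, a set $X$ has a family of countable subsets
of VC dimension at most $d$ covering each finite subset of $X$ exactly when
$|X|\leq\aleph_d$. Our examples are assembled from their families. Their lower
bound treats a rule that returns a countable set on every sample. Our
converses must treat uncountable concepts, targets that depend on the measure,
and failure on a small proportion of the samples. Both arguments go back to
Kuratowski's free set theorem \cite{Kuratowski}, whose combinatorics also
underlies the undecidable learning problem of \cite{EMX}. That problem, like
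the positive-only problem of \cite{BMM}, concerns a different learning model
and discrete distributions. The idea of working modulo countable sets appears
in \cite{Pestov2010}. Finally, Adams and Nobel \cite{AdamsNobel} showed that,
for a given measure and modulo null sets, a VC class has uniformly small
boundaries with respect to a finite partition. Lemma~\ref{lem:cantor} is an
analogue modulo countable sets.

\section{Preliminaries}

Let $I=[0,1]$. A \emph{measure} is a Borel probability measure on $I$, unless
another domain is named. Upper and lower stars on a measure denote outer and
inner measure. \emph{Perfect} sets are nonempty and compact, and a
\emph{Cantor set} is a subset of $I$ homeomorphic to $2^\omega$. Every
uncountable Borel set contains $\cont$ pairwise disjoint Cantor sets. Any two
non-atomic Borel probability measures on Polish spaces are Borel isomorphic.
In particular, a set that is not null for some non-atomic measure has size at
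least $\nonN$. See \cite[13.6 and~17.41]{Kechris}.

A \emph{Borel class} is a nonempty family $\cC$ of Borel subsets of $I$,
called \emph{concepts}. Its \emph{traces} on $T\subseteq I$ are the sets
$C\cap T$ with $C\in\cC$. It \emph{shatters} $T$ if all subsets of $T$ are
traces, and $\VC(\cC)$ is the supremum of the sizes of the finite sets it
shatters.

We use the notation of \cite{CFR}. A \emph{learning rule} $L$ consists of
arbitrary maps $L_n:(I\times\{0,1\})^n\to\cC$ for $n\geq1$. For $s\in I^n$,
let $S_C(s)$ be the sample $s$ labeled by $\one_C$. The rule is
\emph{consistent} if $L_n(S_C(s))$ agrees with $C$ at the points of $s$, for
all $n$, $s$, and $C\in\cC$. Its risk and its bad samples are
\[
 r_{C,\mu,n}(s)=\mu\bigl(L_n(S_C(s))\sd C\bigr),\qquad
 B_{C,\mu,n}(\varepsilon)=\{s\in I^n:r_{C,\mu,n}(s)>\varepsilon\}.
\]

\begin{definition}\label{def:fail}
Let $L$ be a learning rule for $\cC$ and let $\mu$ be a measure. We say that
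$L$ \emph{fails at $\mu$}
\begin{enumerate}
\item \emph{in inner probability} if there are $\varepsilon,\delta>0$ such
that, for infinitely many $n$, some $C\in\cC$ satisfies
$(\mu^{\otimes n})_*(B_{C,\mu,n}(\varepsilon))>\delta$;
\item \emph{on a thick set} if there are $\varepsilon>0$ and $Y\subseteq I$
with $\mu^*(Y)=1$ such that, for infinitely many $n$, some $C\in\cC$ satisfies
$Y^n\subseteq B_{C,\mu,n}(\varepsilon)$;
\item \emph{in outer probability} if (i) holds with outer measure in place of
inner measure.
\end{enumerate}
\end{definition}

Clearly (i) implies (iii). So does (ii), because $Y^n$ has outer measure one
\cite[Lemma~3.3]{CFR}.

We need the classical PAC bound in only two cases, both well-behaved. Put
\[
 \beta_d(n,\varepsilon)=2^{1-\varepsilon n/2}\sum_{i\leq d}\binom{2n}{i}.
\]
For fixed $d$ and $\varepsilon>0$, this tends to $0$ as $n\to\infty$.

\begin{theorem}[{\cite[Appendix~A2]{BEHW}}]\label{thm:behw}
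Let $\mathcal D$ be either a class of subsets of a countable set or the class
of all initial segments of $\mathbb R$, and suppose $\VC(\mathcal D)\leq d$.
Let $\nu$ be a Borel probability measure on the domain, $C\in\mathcal D$,
$\varepsilon>0$, and $n\geq8/\varepsilon$. The $\nu^{\otimes n}$-probability
that some $H\in\mathcal D$ with $\nu(H\sd C)>\varepsilon$ agrees with $C$ on
the sample is at most $\beta_d(n,\varepsilon)$.
\end{theorem}

\begin{definition}
A concept $C$ \emph{splits} a perfect set $Q$ if $Q\cap C$ and $Q\setminus C$
are both uncountable.
\end{definition}

Since concepts are Borel, both pieces then contain perfect sets. A concept
that does not split $Q$ splits no perfect subset of $Q$.

\section{Proof of Theorem~\ref{thm:one}}

\begin{lemma}\label{lem:dimone}
Assume $\cont>\aleph_1$, and let $\cC$ be a Borel class with $\VC(\cC)\leq1$.
Every uncountable Borel set $X\subseteq I$ contains a Cantor set $P$ for which
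one of the following holds.
\begin{enumerate}
\item Any two traces of $\cC$ on $P$ differ by a countable set.
\item Under some homeomorphism of $P$ with $2^\omega$, all traces of $\cC$ on
$P$ are initial segments of the lexicographic order.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two observations. First, if $\varnothing$ and $Q$ are both
traces on a set $Q$, then the traces on $Q$ form a chain. Indeed, two
incomparable traces, together with $\varnothing$ and $Q$, would shatter a
pair.

Second, the union of a chain of countable sets has size at most $\aleph_1$.
Otherwise, choose $\aleph_1$ members whose union $W$ has size $\aleph_1$, and
a further member containing a point outside $W$. This member is contained in
none of the chosen ones. It therefore contains $W$, which is impossible.

\smallskip
\emph{Case 1: some Cantor set $Q\subseteq X$ is split by no concept.}
Each trace on $Q$ is then countable or co-countable in $Q$. If all traces are
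of the same kind, (i) holds with $P=Q$. Otherwise, fix one trace of each kind
and shrink $Q$ so that they become $\varnothing$ and $Q$. The traces on $Q$
now form a chain. Let $W$ be the union of the countable traces and of the
complements in $Q$ of the co-countable traces. By the second observation,
$|W|\leq\aleph_1<\cont$. Among $\cont$ disjoint Cantor subsets of $Q$, some
set $P$ misses $W$. The only traces on $P$ are $\varnothing$ and $P$, so (ii)
holds.

\smallskip
\emph{Case 2: every Cantor subset of $X$ is split by some concept.}
Choose a Cantor subset of $X$ disjoint from some concept, and inside it a
Cantor set $Q$ contained in some concept. The traces on $Q$ form a chain.
Starting from $P_\varnothing=Q$, choose for each $t\in2^{<\omega}$ a concept
$C_t$ splitting $P_t$ and Cantor sets
\[
 P_{t0}\subseteq P_t\cap C_t,\qquad P_{t1}\subseteq P_t\setminus C_t
\]
of diameter at most $2^{-|t|-1}$. This identifies
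$P=\bigcap_\ell\bigcup_{|t|=\ell}P_t$ with $2^\omega$. Suppose that $x$
precedes $y$ lexicographically and that $y\in H\in\cC$. For some $t$ we have
$x\in P_{t0}$ and $y\in P_{t1}$. As $y\in H\setminus C_t$, the chain property
gives $C_t\cap Q\subseteq H$, whence $x\in H$. Thus (ii) holds.
\end{proof}

\begin{proposition}\label{prop:dimone}
Let $\cC$ and $P$ be as in Lemma~\ref{lem:dimone}. For every consistent rule,
every measure $\mu$ with $\mu(P)=1$, every $C\in\cC$, $\varepsilon>0$, and
$n\geq8/\varepsilon$,
\[
 (\mu^{\otimes n})^*\bigl(B_{C,\mu,n}(\varepsilon)\bigr)
 \leq\beta_1(n,\varepsilon).
\]
\end{proposition}

\begin{proof}
Samples outside $P^n$ form a null set. In case (ii), identify $P$ with the
middle-thirds set so that the lexicographic order becomes the usual one. Each
trace is then the trace of an initial segment of $\mathbb R$, and
Theorem~\ref{thm:behw} applies.

In case (i), let $A$ be the countable set of atoms of $\mu$. For all $H\in\cC$
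we have $\mu(H\sd C)=\mu((H\sd C)\cap A)$. Collapse $P\setminus A$ to one
point, and consider the image measure and the class $\{H\cap A:H\in\cC\}$ on
the resulting countable domain. The collapsing map is Borel, and it sends each
bad sample in $P^n$ into the event bounded in Theorem~\ref{thm:behw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If CH is false and $\VC(\cC)=1$, take $P$ from Lemma~\ref{lem:dimone} and any
non-atomic measure $\mu$ on $P$. By Proposition~\ref{prop:dimone}, no
consistent rule fails at $\mu$ in outer probability.

The converse is the example of \cite{DurstDudley,BEHW}. Well-order $I$ in type
$\omega_1$ and let $\cC$ consist of all initial segments, including $I$. On
each sample labeled by a concept, return the least initial segment containing
the positive points. This rule is consistent and its outputs are countable.
Hence $r_{I,\mu,n}(s)=1$ for all $n$, all $s$, and all non-atomic $\mu$, and
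the rule fails in all three senses.
\end{proof}

\section{Proof of Theorem~\ref{thm:higher}}\label{sec:higher}

We first find a Cantor set on which each concept is locally constant, apart
from finitely many boundary points and countably many exceptional points. We
then construct samples that meet every exceptional set rarely. The examples
come last.

\begin{lemma}\label{lem:cantor}
Let $d\geq1$, let $\cC$ be a Borel class with $\VC(\cC)\leq d$, and let
$X\subseteq I$ be an uncountable Borel set. There are a Cantor set
$P\subseteq X$ and an increasing homeomorphism $h:2^\omega\to P$ such that,
for every $\ell$, each concept splits at most $d$ of the sets
\[
 U_t=\{h(x):x\text{ extends }t\}\qquad(t\in2^\ell).
\]
\end{lemma}

\begin{proof}
The construction rests on the following claim.

\begin{claim}
Any perfect sets $Q_0,\ldots,Q_d$ have perfect subsets $Q_i'\subseteq Q_i$
such that no concept splits all of $Q_0',\ldots,Q_d'$.
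\end{claim}

\begin{proof}[Proof of the claim]
Suppose not, and run through the patterns $\eta\in\{0,1\}^{d+1}$ one at a
time. At step $\eta$, take a concept $C_\eta$ splitting all $d+1$ current
sets. Replace the $i$th set by a perfect subset on which $\one_{C_\eta}$ is
constantly $\eta_i$. After the last step, pick a point $x_i$ from the $i$th
set. Every pattern is realized on $(x_0,\ldots,x_d)$. Hence these points are
distinct and form a shattered set, a contradiction.
\end{proof}

Let $P_\varnothing\subseteq X$ be perfect. Given $P_t$ for $t\in2^\ell$,
choose perfect sets $P_{t0},P_{t1}\subseteq P_t$ of diameter at most
$2^{-\ell-1}$ with $\max P_{t0}<\min P_{t1}$. Then shrink the new sets by
applying the claim to each choice of $d+1$ of them in turn. Later applications
preserve the effect of earlier ones, so in the end each concept splits at most
$d$ of the new sets. Let $h(x)$ be the point of
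$\bigcap_\ell P_{x\upharpoonright\ell}$, and let $P$ be the range of $h$. Since
$U_t\subseteq P_t$, the lemma follows.
\end{proof}

Until the end of Proposition~\ref{prop:thick}, fix $d$, $\cC$, and $P$ as in
Lemma~\ref{lem:cantor}. Call $U_t$ a \emph{cell} of \emph{level} $|t|$. For
$C\in\cC$, define a partial function $\widehat C$ on $P$ by
\[
 \widehat C(x)=
 \begin{cases}
 0,&\text{if $x$ lies in a cell $U$ with $U\cap C$ countable},\\
 1,&\text{if $x$ lies in a cell $U$ with $U\setminus C$ countable}.
 \end{cases}
\]
The cases exclude each other, since the cells containing $x$ are nested and
uncountable. The function is undefined at no more than $d$ points, since $d+1$
such points would lie in distinct split cells of one level. The
\emph{exceptional set}
\[
 E(C)=\{x\in\operatorname{dom}\widehat C:\one_C(x)\neq\widehat C(x)\}
\]
is countable, because there are only countably many cells.

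For $s\in I^\omega$, write $\nu_n^s=\frac1n\sum_{k<n}\delta_{s_k}$ for its
empirical measures. The next lemma iterates Kuratowski's free set argument
\cite{Kuratowski} along a $(d+1)$-ary tree. For the link between free sets and
shattering, compare \cite{BBKS}.

\begin{lemma}\label{lem:sparse}
Let $Z_0,Z_1,\ldots$ be subsets of $P$, each of size greater than $\aleph_d$.
There is $s\in\prod_kZ_k$ such that
\[
 \lim_{n\to\infty}\ \sup_{C\in\cC}\nu_n^s(E(C))=0.
\]
\end{lemma}

\begin{proof}
The \emph{$\ell$-type} of a concept records, for each cell of level $\ell$,
whether the concept is countable in the cell, is co-countable in it, or splits
it. There are finitely many $\ell$-types. For each $\ell$, each $\ell$-type
$\tau$, and each finite $F\subseteq P$, fix a concept $H_{\ell,\tau,F}$ of
$\ell$-type $\tau$ whose exceptional set contains $F$, if there is one. Put
\[
 f(F)=F\cup\bigcup\bigl\{E(H_{\ell,\tau,F'}):
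 F'\subseteq F,\ H_{\ell,\tau,F'}\text{ is defined}\bigr\},
\]
where $\ell$ and $\tau$ also vary. Then $f(F)$ is countable and $f$ is
monotone. Call a finite set $T\subseteq P$ \emph{free} if
$x\notin f(T\setminus\{x\})$ for every $x\in T$.

\begin{claim}\label{cl:free}
No set $E(C)$ contains a free set of size $d+1$.
\end{claim}

\begin{proof}[Proof of the claim]
Let $T\subseteq E(C)$ be free. Choose $\ell$ so large that $C$ splits none of
the cells of level $\ell$ meeting $T$, and let $\tau$ be the $\ell$-type of
$C$. For each $F\subseteq T$, the concept $C$ witnesses that
$H_F=H_{\ell,\tau,F}$ is defined. If $x\in T\setminus F$, then
$E(H_F)\subseteq f(T\setminus\{x\})$, so $x\notin E(H_F)$. Thus
$E(H_F)\cap T=F$. Moreover, $\widehat{H_F}=\widehat C$ on $T$, since the two
concepts have the same $\ell$-type. Hence $\one_{H_F}$ differs from
$\widehat C$ on $T$ exactly at the points of $F$. It follows that $T$ is
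shattered, and so $|T|\leq d$.
\end{proof}

\begin{claim}\label{cl:tree}
Let $m=(d+1)^j$, and let $V_0,\ldots,V_{m-1}\subseteq P$ have size greater
than $\aleph_d$. There is $z\in\prod_{k<m}V_k$ such that
$|\{k:z_k\in E(C)\}|\leq d^j$ for every $C\in\cC$.
\end{claim}

\begin{proof}[Proof of the claim]
The case $j=0$ is trivial. Assume the claim for $j$, and divide $(d+1)^{j+1}$
given sets into groups $0,\ldots,d$ of $(d+1)^j$ sets each. For group $i$,
choose a family $\cZ_i$ of $\aleph_{i+1}$ tuples that satisfy the claim for
that group and have pairwise disjoint ranges. This is done by recursion: at
each stage at most $\aleph_d$ points have been used, and the induction
hypothesis applies after these are removed.

Now choose $z^d\in\cZ_d,\ldots,z^0\in\cZ_0$, in this order. At step $i$, the
union of the sets
\[
 f\Bigl(\bigcup_{p<i}\ran y^p\cup\bigcup_{p>i}\ran z^p\Bigr),
 \qquad (y^p)_{p<i}\in\prod_{p<i}\cZ_p,
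\]
has size at most $\aleph_i$. We can therefore take $z^i\in\cZ_i$ with range
disjoint from this union. In the end,
\[
 \ran z^i\cap f\Bigl(\bigcup_{p\neq i}\ran z^p\Bigr)=\varnothing
 \qquad(i\leq d).
\]
Picking one point from each $\ran z^i$ thus always gives a free set of size
$d+1$. By Claim~\ref{cl:free}, each $E(C)$ meets at most $d$ of these ranges.
So the concatenation of $z^0,\ldots,z^d$ has at most $d\cdot d^j$ entries in
$E(C)$.
\end{proof}

Cut $\omega$ into consecutive blocks of lengths $(d+1)^j$, $j=0,1,\ldots$, and
define $s$ on each block by Claim~\ref{cl:tree}. If $n-1$ lies in block
$j\geq1$, then $n\geq(d+1)^{j-1}$, and
\[
 \sup_{C\in\cC}\nu_n^s(E(C))\leq\frac{(j+1)d^j}{(d+1)^{j-1}}.
\]
The right side tends to $0$ as $j\to\infty$.
\end{proof}

Let $\mu$ be a measure with $\mu(P)=1$ and with set of atoms $A$. Call
$s\in P^\omega$ \emph{$\mu$-typical} if $\nu_n^s(D)\to\mu(D)$ whenever
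$D=U\setminus A$ for a cell $U$, or $D=\{a\}$ with $a\in A$. By the strong law
of large numbers, the $\mu$-typical sequences form a Borel set of measure one.
Call $s$ \emph{$\mu$-uniform} if
\[
 \lim_{n\to\infty}\ \sup_{H,C\in\cC\cup\{\varnothing\}}
 \bigl|\nu_n^s(H\sd C)-\mu(H\sd C)\bigr|=0.
\]

\begin{lemma}\label{lem:uniform}
If $s$ is $\mu$-typical and $\sup_{C\in\cC}\nu_n^s(E(C)\setminus A)\to0$, then
$s$ is $\mu$-uniform.
\end{lemma}

\begin{proof}
Write $\nu_n=\nu_n^s$ and $E(\varnothing)=\varnothing$. Fix $\ell$, let $U$
range over the cells of level $\ell$, and let $D=H\sd C$. If neither $H$ nor
$C$ splits $U$, then $(D\cap U)\setminus A$ differs from $\varnothing$ or from
$U\setminus A$ only within the $\mu$-null set $(E(H)\cup E(C))\setminus A$.
There are at most $2d$ other cells. For each of them, both $\nu_n$ and $\mu$
give $(D\cap U)\setminus A$ mass at most
$\mu(U\setminus A)+|\nu_n(U\setminus A)-\mu(U\setminus A)|$. Therefore
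\begin{align*}
 |\nu_n(D)-\mu(D)|\leq{}&
 \sum_{a\in A}|\nu_n(\{a\})-\mu(\{a\})|
 +\sum_U|\nu_n(U\setminus A)-\mu(U\setminus A)|\\
 &+2\sup_{C'\in\cC}\nu_n(E(C')\setminus A)+2d\max_U\mu(U\setminus A).
\end{align*}
The right side does not depend on $D$. As $n\to\infty$, its first term tends
to $0$ by Scheff\'e's lemma, since typicality for the cell $P$ gives
$\nu_n(A)\to\mu(A)$. The second and third terms tend to $0$ by hypothesis. The
last tends to $0$ as $\ell\to\infty$, because the restriction of $\mu$ to
$P\setminus A$ has no atoms and the diameters of the cells tend uniformly
to $0$.
\end{proof}

To place such sequences in sets of positive measure, we use a known form of
Eggleston's theorem \cite{Eggleston}; compare \cite[Section~1.1]{CP}. We give
the argument, since our measures may have atoms.

\begin{lemma}\label{lem:product}
Let $\mu$ be a measure, and let $K\subseteq I^\omega$ be Borel with
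$\mu^{\otimes\omega}(K)>0$. Then $K$ contains a product $\prod_kQ_k$ in which
each $Q_k$ is either perfect or consists of a single atom of $\mu$.
\end{lemma}

\begin{proof}
We may assume that $K$ is compact. It is enough to find a set $Q$ of the
stated kind and a compact $W\subseteq I^\omega$ of positive measure with
$Q\times W\subseteq K$. Indeed, iterating gives
$Q_0\times\cdots\times Q_{k-1}\times W_k\subseteq K$ with
$W_k\neq\varnothing$, and then $\prod_kQ_k\subseteq K$ because $K$ is closed.

Let $K_x$ be the section of $K$ at first coordinate $x$. For some $a>0$, the
set $S=\{x:\mu^{\otimes\omega}(K_x)>a\}$ has positive measure. If $S$ contains
an atom $x$, take $Q=\{x\}$ and $W=K_x$. Otherwise $S$ is uncountable. The
metric
\[
 \rho(x,y)=|x-y|+\mu^{\otimes\omega}(K_x\sd K_y)
\]
is separable, so $S$ has a nonempty subset without $\rho$-isolated points. Fix
integers $0\leq p(k)<k$, for $k\geq1$, taking each value infinitely often. In
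that subset, choose distinct points $x_0,x_1,\ldots$ with
$\rho(x_k,x_{p(k)})<a2^{-k-1}$. The closure $Q$ of $\{x_k:k\in\omega\}$ in $I$
is perfect. The compact set $W=\bigcap_kK_{x_k}$ has measure at least $a/2$,
since
\[
 K_{x_0}\setminus W\subseteq\bigcup_{k\geq1}
 \bigl(K_{x_{p(k)}}\setminus K_{x_k}\bigr).
\]
Finally, $Q\times W\subseteq K$ because $K$ is closed.
\end{proof}

\begin{proposition}\label{prop:inner}
Assume $\cont>\aleph_d$, and let $\mu$ be any measure with $\mu(P)=1$.
\begin{enumerate}
\item The set of $\mu$-uniform sequences has outer measure one.
\item For every consistent rule, every $C\in\cC$, $\varepsilon>0$, and
$n>8/\varepsilon$,
\[
 (\mu^{\otimes n})_*\bigl(B_{C,\mu,n}(\varepsilon)\bigr)
 \leq\beta_d(n,\varepsilon).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We must find a $\mu$-uniform sequence in each Borel set $K$ of positive
measure. We may assume that $K$ consists of $\mu$-typical sequences. Take
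$\prod_kQ_k\subseteq K$ from Lemma~\ref{lem:product}. Put $Z_k=Q_k$ if $Q_k$
is perfect, and $Z_k=P$ otherwise. These are subsets of $P$ of size $\cont$,
so Lemma~\ref{lem:sparse} gives a sequence $z\in\prod_kZ_k$. Whenever $Q_k$
consists of an atom, replace $z_k$ by that atom. The resulting sequence $s$
lies in $K$, and $\nu_n^s(E(C)\setminus A)\leq\nu_n^z(E(C))$ for all $n$ and
$C$. By Lemma~\ref{lem:uniform}, $s$ is $\mu$-uniform.

(ii) Let $M\subseteq B_{C,\mu,n}(\varepsilon)$ be Borel, and define Borel
functions $g_N:I^\omega\to[0,1]$ by
\[
 g_N(s)=(\nu_N^s)^{\otimes n}(M)
 =N^{-n}\sum_{k_1,\ldots,k_n<N}\one_M(s_{k_1},\ldots,s_{k_n}).
\]
Each summand with distinct indices has integral $\mu^{\otimes n}(M)$, so
$\int g_N\,d\mu^{\otimes\omega}\to\mu^{\otimes n}(M)$. By the reverse Fatou
lemma, $\limsup_Ng_N\geq\mu^{\otimes n}(M)$ on a Borel set of positive measure.
By (i), this set contains a $\mu$-uniform sequence $s$.

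Let $8/n\leq\varepsilon'<\varepsilon$. For all large $N$, every $H\in\cC$ with
$\mu(H\sd C)>\varepsilon$ satisfies $\nu_N^s(H\sd C)>\varepsilon'$. On each
sample in $M$, the rule returns such a concept, and this concept agrees with
$C$ on the sample. Theorem~\ref{thm:behw}, applied on the finite support of
$\nu_N^s$, gives $g_N(s)\leq\beta_d(n,\varepsilon')$. Hence
$\mu^{\otimes n}(M)\leq\beta_d(n,\varepsilon')$. Now let $\varepsilon'$ tend
to $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:thick}
Assume $\nonN>\aleph_d$. Let $\mu$ be a non-atomic measure with $\mu(P)=1$,
and let $\mu^*(Y)=1$. Then $Y^\omega$ contains a $\mu$-uniform sequence.
Consequently, no consistent rule fails at $\mu$ on a thick set.
\end{proposition}

\begin{proof}
Take a $\mu$-typical sequence $u$ none of whose terms lies in a null cell;
almost every sequence will do. Let $Z_k$ be the intersection of $Y$ with the
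cell of level $k$ containing $u_k$. This set is not $\mu$-null, so
$|Z_k|\geq\nonN>\aleph_d$. Take $s\in\prod_kZ_k$ from Lemma~\ref{lem:sparse}.
For $k\geq\ell$, the points $s_k$ and $u_k$ lie in the same cell of level
$\ell$. Hence $s$ is $\mu$-typical, and by Lemma~\ref{lem:uniform} it is
$\mu$-uniform.

If a consistent rule returns $H$ on $S_C(s\upharpoonright n)$, then
$\nu_n^s(H\sd C)=0$. Therefore
$\sup_{C\in\cC}r_{C,\mu,n}(s\upharpoonright n)\to0$. For each $\varepsilon>0$
and all large $n$, no set $B_{C,\mu,n}(\varepsilon)$ contains $Y^n$.
\end{proof}

We turn to the examples. The families $\cF(Y)$ below are essentially those of
\cite[Propositions~2.17 and~4.3]{BKP}.

\begin{lemma}\label{lem:example}
Let $d\geq2$, and let $\mathcal Y$ be a family of pairwise disjoint subsets of
$I$, each of size at most $\aleph_d$. There are a Borel class $\cC$ with
$I\in\cC$ and $\VC(\cC)\leq d$, and a consistent rule, such that
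$r_{I,\mu,n}(s)=1$ for every non-atomic $\mu$, every $n$, every
$Y\in\mathcal Y$, and every $s\in Y^n$.
\end{lemma}

\begin{proof}
If $|Y|\leq\aleph_m$, there is a map $g$ from the $m$-element subsets of $Y$
to its countable subsets such that each $(m+1)$-element set $T\subseteq Y$ has
a point $x\in T\cap g(T\setminus\{x\})$ \cite{Kuratowski}. For $m=0$, take
$g(\varnothing)=Y$. For $m>0$, well-order $Y$ in type at most $\omega_m$, and
let $g_y$ be such a map, for $m-1$, on the predecessors of $y$. Then
$g(F)=g_{\max F}(F\setminus\{\max F\})$ works.

For $Y\in\mathcal Y$, fix such a map with $m=d$, and let $\cF(Y)$ be the
family of countable subsets of $Y$ closed under it. Each finite subset of $Y$
lies in a member of $\cF(Y)$. Put
\[
 \cC=\{I\}\cup\bigcup_{Y\in\mathcal Y}\cF(Y).
\]
Let $|T|=d+1$. If $T\subseteq Y\in\mathcal Y$ and
$x\in T\cap g(T\setminus\{x\})$, then $T\setminus\{x\}$ is not a trace on $T$.
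If $T$ lies in no member of $\mathcal Y$, then by disjointness some pair from
$T$ lies in no member of $\mathcal Y$. The only concept containing this pair
is $I$, so the pair is not a trace on $T$, as $|T|\geq3$. Thus
$\VC(\cC)\leq d$.

If all labels are positive and all sample points lie in one $Y\in\mathcal Y$,
let the rule return a member of $\cF(Y)$ containing them. Otherwise, let it
return any concept agreeing with the labels, or $I$ if there is none. The rule
is consistent, and its output on $S_I(s)$ is countable for $s\in Y^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Every Cantor set carries a non-atomic measure. So the conditions in (i) and
(ii) are necessary, by Propositions~\ref{prop:inner} and~\ref{prop:thick}. It
remains to choose $\mathcal Y$ in Lemma~\ref{lem:example}.

(i) If $\cont\leq\aleph_d$, take $\mathcal Y=\{I\}$. The risk is then one on
every sample.

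(ii) By the previous paragraph, we may assume $\nonN\leq\aleph_d<\cont$. List
the non-atomic measures as $\langle\mu_\xi:\xi<\cont\rangle$. We choose
disjoint sets $Y_\xi$ with $|Y_\xi|\leq\aleph_d$ and $\mu_\xi^*(Y_\xi)=1$. At
stage $\xi$, the union $W$ of the earlier sets has size less than $\cont$.
Identify $(I,\mu_\xi)$ with $\mathbb R/\mathbb Z$ and its Haar measure by a
Borel isomorphism. Let $V$ be the union of the rational translates of a
non-null set of size $\nonN$. By the density theorem, $V$ has outer measure
one. Since $|W-V|<\cont$, there is $t\notin W-V$, and we put $Y_\xi=V+t$. Take
$\mathcal Y=\{Y_\xi:\xi<\cont\}$.

(iii) List in type $\cont$ all triples $(\mu,n,M)$ with $\mu$ non-atomic and
$M\subseteq I^n$ a Borel set of positive $\mu^{\otimes n}$-measure. By
Lemma~\ref{lem:product}, applied to $M\times I^\omega$, each such $M$ contains
a product of $n$ perfect sets. We can therefore choose recursively a sample in
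each $M$ that has no point in common with the earlier samples. Let
$\mathcal Y$ consist of the ranges of these samples. For every non-atomic
$\mu$ and every $n$, the set $B_{I,\mu,n}(1/2)$ meets all Borel sets of
positive measure, so its outer measure is one.
\end{proof}

\section{Proof of Theorem~\ref{thm:intervals}}

For distinct $x,y\in2^\omega$, let $\Delta(x,y)$ be the length of their
longest common initial segment. If $x<y<z$ lexicographically, then
\[
 \Delta(x,y)\neq\Delta(y,z)\qquad\text{and}\qquad
 \Delta(x,z)=\min\{\Delta(x,y),\Delta(y,z)\}.
\]
Call a tuple $x_0<\cdots<x_m$ \emph{rising} if the numbers
$\Delta(x_i,x_{i+1})$ strictly increase with $i$, and \emph{falling} if they
strictly decrease. We use the following special case of Blass's theorem.

\begin{theorem}[\cite{Blass}]\label{thm:blass}
For every Borel coloring of the increasing $(m+1)$-tuples from $2^\omega$ with
finitely many colors, there is a perfect set in which all rising tuples have
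the same color and all falling tuples have the same color.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
By Ramsey's theorem for triples, there is $k$, depending only on $d$, such
that any $k$ points of $2^\omega$ include a rising or falling $(2d+2)$-tuple.
Take $P$ from Lemma~\ref{lem:cantor}, identify it with $2^\omega$ through $h$,
and define $\widehat C$ and $E(C)$ as in Section~\ref{sec:higher}.

Color $x_0<\cdots<x_d$ by the set of all $\eta\in\{0,1\}^{d+1}$ for which some
$C\in\cC$ has $\widehat C(x_i)=\eta_i$ for every $i$. For each $\eta$ this is
an open condition, so the coloring is Borel. No tuple receives all patterns.
Otherwise, fix a witness $C_\eta$ for each $\eta$, and choose around each
$x_i$ a cell split by none of these concepts. Points of these cells outside
the countable set $\bigcup_\eta E(C_\eta)$ would form a shattered set of size
$d+1$. Let $P'\subseteq P$ be given by Theorem~\ref{thm:blass}.

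Suppose that some $\widehat C$ alternates along $2k$ increasing points of
$P'$. Among the $k$ points with value $0$, choose a rising or falling tuple
$y_0<\cdots<y_{2d+1}$. By symmetry, assume that it is rising. The function
$\widehat C$ takes both values on each set $P'\cap[y_{2i},y_{2i+1}]$. For any
points $z_i$ in these sets,
\[
 \Delta(y_{2i},y_{2i+1})\leq\Delta(z_i,z_{i+1})\leq\Delta(y_{2i+1},y_{2i+2})
 \qquad(i<d),
\]
so $(z_0,\ldots,z_d)$ is rising. The common color of the rising tuples in $P'$
therefore contains every pattern, a contradiction.

Thus $P'\cap\operatorname{dom}\widehat C$ divides into fewer than $2k$ maximal
order-convex pieces on which $\widehat C$ is constant. At most $k$ of them
carry the value $1$. Let $J$ be the union of their convex hulls in $I$. Then
$(C\sd J)\cap P'$ is contained in
$E(C)\cup(P\setminus\operatorname{dom}\widehat C)$, which is countable.
\end{proof}

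\section{Conclusion}

By \cite{CFR}, a consistent rule for a Borel class of VC dimension one can fail
at some measure in every model of ZFC. The table gives the exact condition
under which a consistent rule for a Borel class of VC dimension at most $d$
can fail at all non-atomic measures.

\begin{center}
\begin{tabular}{lcc}
\hline
Kind of failure & $d=1$ & $d\geq2$\\
\hline
in inner probability & CH & $\cont\leq\aleph_d$\\
on a thick set & CH & $\nonN\leq\aleph_d$\\
in outer probability & CH & always\\
\hline
\end{tabular}
\end{center}

The entries do not change if the rule may depend on the measure, since our
Cantor sets depend only on the class. The requirement that the concepts be
Borel does matter. Under Martin's Axiom, the classical example survives with
universally measurable concepts \cite{Pestov2011}, even when CH is false. By
Theorem~\ref{thm:one}, it then has no Borel counterpart of dimension one.

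Our proofs give no control on how thin the Cantor sets are. In particular, they
do not decide whether ZFC yields a Borel class of VC dimension one with a
consistent rule that fails at every measure of positive Hausdorff dimension.

\begin{thebibliography}{99}

\bibitem{AdamsNobel}
T.~M. Adams and A.~B. Nobel, \emph{Uniform approximation of
Vapnik--Chervonenkis classes}, Bernoulli \textbf{18} (2012), 1310--1319.

\bibitem{BBKS}
M.~Bays, O.~Ben-Neria, I.~Kaplan, and P.~Simon, \emph{On large externally
definable sets in NIP}, J. Inst. Math. Jussieu \textbf{23} (2024).

\bibitem{EMX}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff,
\emph{Learnability can be undecidable}, Nat. Mach. Intell. \textbf{1} (2019),
44--48.

\bibitem{BMM}
S.~Ben-David, F.~Mansouri, and A.~Mehrotra, \emph{Deterministic proper
positive-only learning is independent of ZFC}, arXiv:2611.29737, 2026.

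\bibitem{BKP}
O.~Ben-Neria, I.~Kaplan, and G.~Peterzil, \emph{Cofinal families of finite
VC-dimension}, arXiv:2509.24744, 2025.

\bibitem{Blass}
A.~Blass, \emph{A partition theorem for perfect sets}, Proc. Amer. Math. Soc.
\textbf{82} (1981), 271--277.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability
and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

\bibitem{CFR}
M.~J. de~Arruda Campos, G.~Fernandes, and V.~de~Oliveira Rodrigues, \emph{A
Borel concept class of VC dimension one with a non-PAC consistent learner in
ZFC}, arXiv:2608.30246, 2026.

\bibitem{CP}
K.~Ciesielski and J.~Pawlikowski, \emph{The Covering Property Axiom, CPA},
Cambridge Tracts in Mathematics, vol.~164, Cambridge University Press, 2004.

\bibitem{DurstDudley}
M.~Durst and R.~M. Dudley, \emph{Empirical processes, Vapnik--Chervonenkis
classes and Poisson processes}, Probab. Math. Statist. \textbf{1} (1980),
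109--115.

\bibitem{Eggleston}
H.~G. Eggleston, \emph{Two measure properties of Cartesian product sets},
Quart. J. Math. Oxford Ser. (2) \textbf{5} (1954), 108--115.

\bibitem{Kechris}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Graduate Texts in
Mathematics, vol.~156, Springer, 1995.

\bibitem{Kuratowski}
K.~Kuratowski, \emph{Sur une caract\'erisation des alephs}, Fund. Math.
\textbf{38} (1951), 14--17.

\bibitem{Pestov2010}
V.~Pestov, \emph{PAC learnability of a concept class under non-atomic
measures: a problem by Vidyasagar}, Algorithmic Learning Theory, 2010;
arXiv:1006.5090.

\bibitem{Pestov2011}
V.~Pestov, \emph{PAC learnability versus VC dimension: a footnote to a basic
result of statistical learning}, arXiv:1104.2097, 2011.

\end{thebibliography}

\end{document}
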